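# A SHORT CONVERGENCE PROOF FOR A DIFFERENCE OF CONVEX ALGORITHM FOR PIECEWISE LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Bagirov, Taheri and Asadi for minimizing a difference of convex (DC) functions is considered. A short proof is given that its inner loops terminate and that its limit points are critical. The subgradient of the second DC component is shown to cancel from the basic estimate, so that only one of the two bundles of subgradients needs to be analyzed. The subdifferentials are not required to be polytopes. The result is applied to piecewise linear regression.

## 1. Introduction

The purpose of this paper is to simplify the proof of the main theorem of Bagirov, Taheri and Asadi [1, Propositions 5–7]. The theorem says that their DC algorithm, designed for piecewise linear regression, completes each stage in finitely many steps and has only critical limit points.

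The algorithm keeps two growing polytopes of subgradients, one for each DC component. It obtains a search direction from the maximum deviation of the second polytope from the first. The difficulty is to show that this search ends. In [1], the deviation is identified with a difference of two support functions. This difference is shown to jump after each unsuccessful trial, which contradicts the uniform convergence of monotone sequences of support functions on the unit sphere.

Related methods use one bundle [3, 7], or a single subgradient of the second component at each iteration [2]. The usual termination argument for such methods shows that the shortest vector of a polytope shrinks at a definite rate; a concise version is [7, Lemma 4.2 and Theorem 4.3]. It does not apply directly to the algorithm of [1], because enlarging the second polytope can increase the deviation.

In this paper, we subtract two inequalities containing the same subgradient of the second component. That subgradient cancels, and what remains says that the subgradients of the first component stay a fixed distance apart. They are bounded, so there are finitely many. The proof needs no support functions, uniform convergence or rate estimate, and it does not use the maximality of the deviation. Limit points are then treated directly from the definition of a subgradient.

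Proving termination by separating points in a bounded set is a classical idea. It is used for the cutting plane method in [6], and for the one-bundle procedure of Lemaréchal and Wolfe in [4, Chapter IX], which is the argument closest to ours. Our contribution is the observation that it survives arbitrary changes of the second subgradient. The count of descent steps in Proposition 3 is the standard one, also used in [1].

The paper is organized as follows. Section 2 states the problems, and Section 3 gives DC components of the regression objective. Section 4 contains the algorithm and the entire proof of the theorem; it does not depend on Section 3. Section 5 returns to regression and repairs a defect in the subdifferential formulas of [1]. Section 6 contains concluding remarks.

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm, $S_1$ is the unit sphere of $\mathbb R^n$, and "conv" stands for the convex hull. A convex function $g:\mathbb R^n\to\mathbb R$ is continuous, its subdifferentials $\partial g(z)$ are nonempty, convex and compact, and $g'(z,d)=\max_{\xi\in\partial g(z)}\langle\xi,d\rangle$ [8, Theorems 10.1 and 23.4]. By definition, $\xi\in\partial g(z)$ means that
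$$
\langle \xi,h\rangle\le g(z+h)-g(z)\qquad\forall h\in\mathbb R^n. \tag{1}
$$
The choice $h=\xi/\|\xi\|$ for $\xi\ne0$ shows that subgradients are bounded when $z$ ranges over a bounded set.

## 2. Problem statement

We study the problem
$$
\text{minimize } f(x)=f_1(x)-f_2(x)\quad\text{subject to } x\in\mathbb R^n, \tag{2}
$$
where $f_1,f_2:\mathbb R^n\to\mathbb R$ are convex and
$$
f_*=\inf\{f(x):x\in\mathbb R^n\}>-\infty. \tag{3}
$$
In [1] it is assumed, more restrictively, that $f_*\ge0$ and that all subdifferentials of $f_1$ and $f_2$ are polytopes. A point $x$ is *critical* if $\partial f_1(x)\cap\partial f_2(x)\ne\emptyset$.

The motivating example is the fitting of data $(a^i,b_i)\in\mathbb R^l\times\mathbb R$, $i=1,\dots,m$, by a maximum of minima of affine functions. Let $x$ collect the coefficients $(\beta^{kj},y_{kj})\in\mathbb R^l\times\mathbb R$, where $k=1,\dots,K$ and $j=1,\dots,M_k$. Put $\ell_{ikj}(x)=\langle\beta^{kj},a^i\rangle+y_{kj}$. The objective is the empirical $L_2$-risk
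$$
F(x)=\frac1m\sum_{i=1}^m r_i(x)^2,\qquad r_i(x)=\max_k\min_j\ell_{ikj}(x)-b_i. \tag{4}
$$

## 3. DC components of the empirical $L_2$-risk function

In this section, we check that (4) has the form (2). As in [1], set
$$
\psi^1_{ik}=\sum_j\ell_{ikj},\qquad \psi^2_{ik}=\max_j\sum_{t\ne j}\ell_{ikt},
$$
$$
\varphi_{i1}=\max_k\Big(\psi^1_{ik}+\sum_{t\ne k}\psi^2_{it}\Big),\qquad \varphi_{i2}=\sum_k\psi^2_{ik}.
$$
These functions are convex and piecewise linear. Since $\min_j\ell_{ikj}=\psi^1_{ik}-\psi^2_{ik}$, we have $r_i=\varphi_{i1}-\varphi_{i2}-b_i$. Define
$$
s_i=|b_i|+\sum_{k,j}|\ell_{ikj}|,\qquad p_i=\varphi_{i1}-b_i+s_i,\qquad q_i=\varphi_{i2}+s_i.
$$

**Proposition 1.** *The functions*
$$
F_1=\frac2m\sum_{i=1}^m(p_i^2+q_i^2),\qquad F_2=\frac1m\sum_{i=1}^m(p_i+q_i)^2
$$
*are convex, and $F=F_1-F_2$.*

**Proof.** At any point, each of $\varphi_{i1},\varphi_{i2}$ is the sum of a subfamily of the $\ell_{ikj}$. Hence the convex functions $p_i$, $q_i$ and $p_i+q_i$ are nonnegative, and their squares are convex. Finally, $r_i^2=(p_i-q_i)^2=2p_i^2+2q_i^2-(p_i+q_i)^2$. $\square$

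**Remark 1.** This way of squaring a DC function is standard DC calculus [9]; see also [5] for DC fitting problems. Subgradients of $F_1$ and $F_2$ are obtained from the rule $\partial(p^2)=2p\,\partial p$ for nonnegative convex $p$.

## 4. Numerical algorithm and its convergence

In this section, we state the three nested algorithms of [1], each followed by its analysis. For $\lambda>0$, let
$$
Q_1(x,\lambda)=\operatorname{conv}\bigcup_{d\in S_1}\partial f_1(x+\lambda d).
$$

**Definition 4.1.** Let $\lambda,\delta>0$. A point $x$ is *$(\lambda,\delta)$-critical* if $\|u-v\|\le\delta$ for some $u\in Q_1(x,\lambda)$ and $v\in\partial f_2(x)$.

---

**Algorithm 1.** Direction search at $x$, given $\lambda,\delta>0$ and $c\in(0,1)$.

1. (Start). Choose $d^1\in S_1$ and put $j:=1$.
2. (Subgradients). Take $u^j\in\partial f_1(x+\lambda d^j)$, and $v^j\in\partial f_2(x)$ with $\langle v^j,d^j\rangle=f_2'(x,d^j)$. Put $U_j=\operatorname{conv}\{u^1,\dots,u^j\}$ and $V_j=\operatorname{conv}\{v^1,\dots,v^j\}$.
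3. (Maximum deviation). Let $\bar v^j$ be a point of $V_j$ farthest from $U_j$, and let $\bar u^j$ be the point of $U_j$ nearest to $\bar v^j$. Put $w^j=\bar u^j-\bar v^j$.
4. (Criticality test). If $\|w^j\|\le\delta$, then STOP.
5. (Descent test). Put $d^{j+1}=-w^j/\|w^j\|$. If
$$
f(x+\lambda d^{j+1})-f(x)\le-c\lambda\|w^j\|, \tag{5}
$$
then STOP and return $(d,w)=(d^{j+1},w^j)$. Otherwise put $j:=j+1$ and go to Step 2.

---

Since $U_j\subseteq Q_1(x,\lambda)$ and $V_j\subseteq\partial f_2(x)$, a stop in Step 4 certifies that $x$ is $(\lambda,\delta)$-critical.

**Proposition 2.** *Algorithm 1 stops after finitely many iterations.*

**Proof.** Suppose that it does not stop at iteration $j$. Write $d=d^{j+1}$ and let $i\le j$. Since $\bar u^j$ is the projection of $\bar v^j$ onto $U_j$, we have $\langle u^i-\bar u^j,w^j\rangle\ge0$, that is,
$$
\langle u^i-\bar v^j,d\rangle\le-\|w^j\|. \tag{6}
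$$
Apply (1) to $u^{j+1}\in\partial f_1(x+\lambda d)$ with $h=-\lambda d$, and to $\bar v^j\in\partial f_2(x)$ with $h=\lambda d$. As (5) fails, we obtain
$$
\langle u^{j+1}-\bar v^j,d\rangle\ge\frac{f(x+\lambda d)-f(x)}{\lambda}>-c\|w^j\|. \tag{7}
$$
Subtracting (6) from (7) eliminates $\bar v^j$:
$$
\|u^{j+1}-u^i\|\ge\langle u^{j+1}-u^i,d\rangle>(1-c)\|w^j\|>(1-c)\delta. \tag{8}
$$
An infinite run would therefore produce a bounded sequence $\{u^j\}$ with no convergent subsequence, which is impossible. $\square$

**Remark 2.** The only property of $\bar v^j$ used above is $\bar v^j\in\partial f_2(x)$. All results of this section therefore hold for any rule of choosing it.

---

**Algorithm 2.** Search for a $(\lambda,\delta)$-critical point.

1. (Start). Choose $x^1\in\mathbb R^n$ and $0<c_2\le c_1<1$. Put $j:=1$.
2. (Direction). Run Algorithm 1 at $x^j$ with $c=c_1$. If it stops in its Step 4, then STOP and return $x^j$. Otherwise let $(d,w)$ be its output.
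3. (Line search). Let $\alpha_j$ be the largest $\alpha\ge0$ with $f(x^j+\alpha d)-f(x^j)\le-c_2\alpha\|w\|$.
4. (Update). Put $x^{j+1}:=x^j+\alpha_jd$ and $j:=j+1$, and go to Step 2.

---

**Proposition 3.** *Under condition (3), Algorithm 2 returns a $(\lambda,\delta)$-critical point, without increasing $f$, in at most*
$$
\max\left\{1,\left\lceil\frac{f(x^1)-f_*}{c_2\lambda\delta}\right\rceil\right\}
$$
*iterations.*

**Proof.** Step 2 is finite by Proposition 2, and $\|w\|>\delta$ in Step 3. The admissible values of $\alpha$ form a closed set, which is bounded by (3) and contains $\lambda$ by (5). Thus $\alpha_j$ exists, $\alpha_j\ge\lambda$, and every update lowers $f$ by more than $c_2\lambda\delta$. Reaching iteration $j\ge2$ therefore requires $(j-1)c_2\lambda\delta<f(x^1)-f_*$, which gives the bound. $\square$

Let $\{\lambda_j\}$ and $\{\delta_j\}$ be positive sequences tending to zero.

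---

**Algorithm 3.** Search for a critical point.

1. (Start). Choose $x^1\in\mathbb R^n$ and $\varepsilon\ge0$. Put $j:=1$.
2. (Stage). Run Algorithm 2 from $x^j$ with $(\lambda,\delta)=(\lambda_j,\delta_j)$, and call its output $x^{j+1}$.
3. (Test). If $\max\{\lambda_j,\delta_j\}<\varepsilon$, then STOP. Otherwise put $j:=j+1$ and go to Step 2.

---

We can now prove the main theorem.

**Proposition 4.** *Let (3) hold and let $\varepsilon=0$. Then Algorithm 3 generates an infinite sequence $\{x^j\}$, and every limit point of this sequence is a critical point of Problem (2). If the level set $\{x:f(x)\le f(x^1)\}$ is bounded, then a limit point exists.*

**Proof.** By Proposition 3, the sequence is well defined and stays in the level set, which gives the last assertion. Moreover, there are $u^j\in Q_1(x^{j+1},\lambda_j)$ and $v^j\in\partial f_2(x^{j+1})$ with $\|u^j-v^j\|\le\delta_j$.

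Let $x^{j+1}\to\bar x$ along a subsequence. The corresponding $v^j$ are bounded, so along a further subsequence $v^j\to v$, and then also $u^j\to v$.

Fix $h\in\mathbb R^n$. The vector $u^j$ is a convex combination of subgradients of $f_1$ at points at distance $\lambda_j$ from $x^{j+1}$. One of these subgradients, taken at $z^j$ say, has inner product with $h$ at least $\langle u^j,h\rangle$. Hence (1) gives
$$
\langle u^j,h\rangle\le f_1(z^j+h)-f_1(z^j),\qquad
\langle v^j,h\rangle\le f_2(x^{j+1}+h)-f_2(x^{j+1}).
$$
Along our subsequence $z^j\to\bar x$, so continuity yields $\langle v,h\rangle\le f_k(\bar x+h)-f_k(\bar x)$ for $k=1,2$. As $h$ was arbitrary, $v\in\partial f_1(\bar x)\cap\partial f_2(\bar x)$. $\square$

**Remark 3.** Three misprints of [1] have been corrected above.

- The factor $\lambda$ in (5) is missing from formula (14) of [1], but is present in its restatement (24). Without it, Algorithm 1 never stops for $f_1=|\cdot|$, $f_2=0$, $x=1$, $\lambda<c$ and $\delta<1$.
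- The condition $c_2\le c_1$ is absent from Algorithm 2 of [1], but is invoked in the proof of Proposition 6 there.
- Definition 4.1 allows equality, so that it agrees with the stopping test $\|w^j\|\le\delta$.

## 5. Application to piecewise linear regression

Since $F\ge0$, Propositions 2–4 apply to (4) with the components of Proposition 1, for arbitrary positive $\lambda_j,\delta_j\to0$.

In [1, Proposition 2], different sets are offered as subdifferentials of DC components of $F$. With the factor $1/m$ restored and the indices read as in the proof given there, they are
$$
G_1=\frac2m\sum_{i=1}^m\big(r_i^+\partial\varphi_{i1}+r_i^-\partial\varphi_{i2}\big),\qquad
G_2=\frac2m\sum_{i=1}^m\big(r_i^+\partial\varphi_{i2}+r_i^-\partial\varphi_{i1}\big),
$$
where $t^\pm=\max\{\pm t,0\}$. In general these sets are not subdifferentials of convex functions, so they require separate treatment.

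### 5.1. Illustrative example

Take $m=1$, $a^1=0$, $b_1=0$, $K=1$ and $M_1=2$. Only the two intercepts matter, and $F=(\min\{y_1,y_2\})^2$. On the region $0<y_1<y_2$ we have
$$
G_1=\{(2y_1,2y_1)\},\qquad G_2=\{(0,2y_1)\},
$$
and neither field is a gradient.

Run Algorithm 1 with these sets at the point $(5,6)$, taking $c=0.2$, $\delta=1$, $\lambda=4\sqrt{17}$ and $\lambda d^1=(-4,16)$. Then $u^1=(2,2)$, $v^1=(0,10)$ and $w^1=(2,-8)$, so $d^2=d^1$. The trial step lowers $F$ by $24$, while (5) demands $27.2$. The same iteration is therefore repeated forever.

### 5.2. Convergence with the sets $G_1$ and $G_2$

The example shows that some restriction on the parameters is needed for these sets. With the following one, the proof of Section 4 carries over.

**Proposition 5.** *Let $L$ be a common Lipschitz constant of all $\varphi_{i1},\varphi_{i2}$, and suppose that $8L^2\lambda_j<(1-c_1)\delta_j$ for all $j$. Apply Algorithm 3 to $F$ with $\varepsilon=0$ and with $G_1,G_2$ in place of $\partial f_1,\partial f_2$. Then every stage is finite, and every limit point $\bar x$ satisfies $G_1(\bar x)\cap G_2(\bar x)\ne\emptyset$.*

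**Proof.** Put
$$
P_1(x,z)=\frac2m\sum_i\big(r_i^+(x)\varphi_{i1}(z)+r_i^-(x)\varphi_{i2}(z)\big),
$$
and define $P_2$ by interchanging $\varphi_{i1}$ and $\varphi_{i2}$. Each $P_k$ is jointly continuous and convex in $z$, and $G_k(x)$ is the subdifferential of $P_k(x,\cdot)$ at $x$. The sets $G_k(x)$ are convex, and are uniformly bounded for bounded $x$.

Let $z=x+\lambda d$ with $d\in S_1$, and let $u\in G_1(z)$ and $v\in G_2(x)$. The increments $\Delta_i=r_i(z)-r_i(x)$ satisfy
$$
|r_i^+(z)-r_i^+(x)|+|r_i^-(z)-r_i^-(x)|=|\Delta_i|\le2L\lambda.
$$
Replacing the weights $r_i^\pm(z)$ in $u$ by $r_i^\pm(x)$ thus gives a subgradient $u'$ of $P_1(x,\cdot)$ at $z$ with $\|u'-u\|\le4L^2\lambda$. The increment of $P_1(x,\cdot)-P_2(x,\cdot)$ from $x$ to $z$ equals $\frac2m\sum_i r_i(x)\Delta_i$, and by (1) it is at most $\lambda\langle u'-v,d\rangle$. Consequently,
$$
F(z)-F(x)=\frac2m\sum_i r_i(x)\Delta_i+\frac1m\sum_i\Delta_i^2\le\lambda\langle u-v,d\rangle+8L^2\lambda^2.
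$$
Using this estimate in (7), we obtain the separation in (8) with the positive constant $(1-c)\delta-8L^2\lambda$. Hence Algorithm 1 stops, and the proof of Proposition 3 applies unchanged.

In the proof of Proposition 4, replace each increment $f_k(z+h)-f_k(z)$ by $P_k(z,z+h)-P_k(z,z)$, which is also continuous in $z$. The limit $v$ then lies in $G_1(\bar x)\cap G_2(\bar x)$. $\square$

## 6. Conclusions

We proved the convergence theorem of [1] from the subgradient inequality, the projection inequality, continuity and the Bolzano–Weierstrass theorem. The second bundle drops out of the analysis. As a result, the theorem holds for any difference of finite convex functions that is bounded below, and for any selection of subgradients of the second component. For piecewise linear regression, it applies without restriction to explicit DC components. The same argument covers the residual-weighted sets of [1] when $\lambda_j$ is small relative to $\delta_j$.
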